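# Contraction Profiles and the Cost of Perfect Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hockey-stick contraction coefficients $\eta_\gamma(\mathsf K)$, $\gamma\ge1$, control how fast a Markov chain approaches stationarity. We ask whether they also allow one to sample the stationary distribution exactly. Suppose that an algorithm can simulate transitions and evaluate transition densities, and knows only a profile $\rho$ with $\eta_\gamma(\mathsf K)\le\rho(\gamma)$. We show that the optimal expected number of queries is, up to universal constants,
$$1+\sup_{\gamma\ge1}\frac{\log(2\gamma)}{\log(1/\rho(\gamma))}.$$
When the supremum is infinite, no almost surely terminating perfect sampler exists. In particular, a bound on a Rényi divergence of order above one between transition laws suffices, whereas no positive bound on their KL divergence or total variation distance does. For projected Langevin Monte Carlo with smooth convex potentials, step size $\eta$ and domain diameter $D$, we obtain an exact sample from the stationary law of the chain with $O(1+D^2/\eta)$ expected gradient evaluations, in every dimension and for every i.i.d. batching scheme. This is the order of the worst-case mixing time at constant accuracy. We also treat non-convex potentials, and strongly convex potentials on all of $\mathbb R^d$.

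## I. Introduction

A Markov chain run for a fixed number of steps gives an approximate sample from its stationary distribution $\pi$. A perfect sampler runs for a random number of steps and returns a sample whose law is exactly $\pi$. The two tasks usually call for different information. To bound a mixing time, it is enough to compare two starting points at a time. The standard perfect samplers on continuous spaces use something shared by all starting points, such as a coalescing grand coupling, an atom, or an explicit minorizing measure.

Daeijavad and Asoodeh [DA26a] analyze mixing through a refined pairwise comparison, the contraction coefficient $\eta_\gamma(\mathsf K)$ of the hockey-stick divergence $\mathsf E_\gamma$. If $\eta_\gamma(\mathsf K)\le\rho(\gamma)$, the chain is $\varepsilon$-close to $\pi$ in $\mathsf E_\gamma$ after $\lceil\log\varepsilon/\log\rho(\gamma)\rceil$ steps. They bound the whole function $\gamma\mapsto\eta_\gamma(\mathsf K)$ for projected Langevin Monte Carlo (P-LMC), and use the values at $\gamma>1$ to pass from total variation to other divergences.

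We ask whether this function is also an algorithmic resource. *Which contraction profiles make perfect sampling possible, and at what cost?*

The answer is governed by
$$T_\star(\rho):=\sup_{\gamma\ge1}\frac{\log(2\gamma)}{\log(1/\rho(\gamma))},\tag{1}$$
where the ratio is zero if $\rho(\gamma)=0$. Up to rounding, this is the mixing bound above at accuracy $\varepsilon=1/(2\gamma)$, maximized over $\gamma$. The Dobrushin coefficient $\eta_1$ alone guarantees approximate sampling, but exactness depends on the behavior of the profile at large $\gamma$.

**Contributions.** First, we construct a perfect sampler with expected cost $O(1+T_\star(\rho))$ on any standard Borel space. It compares only pairs of transition laws. It needs no reversibility, no stationary density and no minorizing measure.

Second, we prove a matching lower bound for every profile. Perfect sampling is possible exactly when $\rho$ decays at least polynomially. For Rényi bounds of order $\alpha$, the optimal cost grows like $1/(\alpha-1)$ as $\alpha\downarrow1$, and the task becomes impossible at the KL endpoint.

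Third, we sample the stationary law $\pi^\eta$ of P-LMC exactly. For both convex and non-convex potentials, the expected cost is a universal constant times the constant-accuracy mixing bound of [AT23, DA26b]. It does not depend on the dimension.

Fourth, we localize the construction. For strongly convex potentials on $\mathbb R^d$, where the global profile can be trivial, contraction on a ball gives a perfect sampler whose cost depends logarithmically on $d$.

**Relation to prior work on perfect sampling.** Coupling from the past [PW96] requires a way to detect coalescence of all starting points. Such a coupling exists for every uniformly ergodic chain [FT98], and a dominated version exists for geometrically ergodic chains [Ken04], but these existence results do not supply implementable algorithms. Table I summarizes the closest general constructions. The reduction of [GLMP24] falls back on computing the output distribution on a finite space, and its authors raise continuous spaces as a direction for further work. Pairwise couplings are also known to give unbiased estimators [GR14, JOA20], which correspond to signed measures rather than samples.

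*Table I. General constructions of perfect samplers.*

| Reference | State space | Information required | Expected cost |
|---|---|---|---|
| [MG98] | general | $\mathsf K(x,\cdot)\ge\epsilon\nu$, with samplers for $\nu$ and the residual | $O(1/\epsilon)$ |
| [LDL14] | general | a point $a$ with $\mathsf K(x,\{a\})\ge\epsilon$ | $O(1/\epsilon)$ |
| [FH12] | general | drift and minorization | infinite |
| [GLMP24] | finite | mixing time and computable transition matrix | $O(t_{\rm mix}\log(\lvert\mathcal X\rvert/\pi_{\min}))$ |
| This paper | general | profile $\rho$ and transition densities | $\Theta(1+T_\star(\rho))$ |

On the negative side, [AGT92] show that no single algorithm samples exactly from all positive recurrent chains on a countable space. Our lower bound applies even when very fast mixing is promised and densities can be evaluated. Its indistinguishability argument is in the spirit of that work and of the polynomial condition for Bernoulli factories [KO94].

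**Relation to minorization and regeneration.** The distinction between pairwise and common minorization is studied in [RR01]. Common minorizations at later times are obtained from mixing assumptions in [ALW97], and from transition densities in [KM02]. Our task is to simulate the resulting regenerations when neither the minorizing measure nor the multi-step density can be evaluated. Bernoulli factories were used for regenerative perfect sampling in [FH12, LDL14], and the passage from regenerations to an exact sample is classical [AGT92, MG98, Wil00]. The new step is to rank two independent pairwise couplings so that the regeneration measure becomes independent of the current state.

**Relation to prior work on P-LMC.** Sharp mixing bounds for convex potentials are due to [AT23], and the sharp exponent for non-convex potentials to [DA26b]. Their bounds grow like $\log(1/\varepsilon)$ and give no exact sample. We use the adaptive Gaussian shifts of [DA26b], which build on privacy amplification by iteration [FMTT18]; see also [BSA24]. The shift estimate itself is not new. To our knowledge, no perfect sampler for $\pi^\eta$ with dimension-free gradient complexity was previously known.

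**Notation.** We write $\mathsf Kf(x)=\int f(y)\mathsf K(x,dy)$ and $\mu\mathsf K=\int\mathsf K(x,\cdot)\mu(dx)$. The standard normal density and upper tail are $\varphi$ and $Q$. Logarithms are natural, and constants in $O(\cdot)$ and $\Theta(\cdot)$ cost bounds are universal.

## II. Preliminaries

### A. $\mathsf E_\gamma$-divergence and contraction profiles

For $\gamma\ge1$, let
$$\mathsf E_\gamma(\mu\|\nu):=\sup_S\{\mu(S)-\gamma\nu(S)\}=1-\int\min(d\mu,\gamma\,d\nu).$$
The contraction coefficient of a Markov kernel under $\mathsf E_\gamma$ satisfies [ADC20, Theorem 2]
$$\eta_\gamma(\mathsf K)=\sup_{x,x'}\mathsf E_\gamma\big(\mathsf K(x,\cdot)\|\mathsf K(x',\cdot)\big).\tag{2}$$
If $\eta_1(\mathsf K)<1$, then $\mathsf K$ is a strict contraction in total variation and has a unique stationary distribution.

A *profile* is a function $\rho:[1,\infty)\to[0,1)$ such that $\rho(\gamma)$ and $(1-\rho(\gamma))/\gamma$ are both nonincreasing. By the formulas above, $\gamma\mapsto\eta_\gamma(\mathsf K)$ is a profile whenever $\eta_1(\mathsf K)<1$. For a profile, $T_\star(\rho)<\infty$ if and only if $\rho(\gamma)\le C\gamma^{-a}$ for some $C,a>0$. The Gaussian profile is
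$$\theta_\gamma(r):=\mathsf E_\gamma\big(\mathcal N(0,1)\|\mathcal N(r,1)\big)=Q\Big(\frac{\log\gamma}r-\frac r2\Big)-\gamma Q\Big(\frac{\log\gamma}r+\frac r2\Big).$$

### B. Perfect samplers and access to the kernel

The state space $\mathcal X$ is standard Borel, and one point $x_0\in\mathcal X$ is given. Algorithms use exact real arithmetic and exact uniform and Gaussian random variables.

Suppose that $\mathsf K$ has a transition density $\kappa(x,y)$. A *query at $x$* either draws from $\mathsf K(x,\cdot)$ or evaluates $\kappa(x,y)$ at a chosen $y$. A *perfect sampler* for a class of kernels is a single algorithm which, for every kernel in the class, stops almost surely and returns a sample from its stationary distribution. We write $\mathsf{Cost}(\mathcal M)$ for the infimum, over perfect samplers for $\mathcal M$, of the worst-case expected number of queries.

The upper bound also works when likelihood ratios are available only on an auxiliary space. This is what we will need for Langevin chains.

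**Definition 1.** A *representation* of $\mathsf K$ assigns measurably to each pair $(a,b)\in\mathcal X^2$ two probability measures $p=p_{a,b}$ and $q=q_{a,b}$ on an auxiliary space, and a map $F=F_{a,b}$ that sends $p$ to $\mathsf K(a,\cdot)$ and $q$ to $\mathsf K(b,\cdot)$. One *draw* samples $\omega$ from our choice of $p$ or $q$, and returns $F(\omega)$ and the likelihood ratio $R(\omega)=q(\omega)/p(\omega)\in[0,\infty]$. The representation is *bounded by $\rho$* if $\mathsf E_\gamma(p_{a,b}\|q_{a,b})\le\rho(\gamma)$ for all $a,b$ and $\gamma\ge1$.

A kernel with a transition density has a representation in which $F$ is the identity and each draw costs three queries.

We use the following Bernoulli factory.

**Lemma 1** ([Hub16, Theorem 1]). *Let $C>1$ and $\epsilon\in(0,1)$ be known. Given independent flips of a coin with unknown bias $g$ satisfying $Cg\le1-\epsilon$, one can flip a coin of bias $Cg$ using at most $9.5\,C/\epsilon$ flips in expectation.*

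### C. Langevin Monte Carlo

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex. Let $u_1,\dots,u_n:\mathbb R^d\to\mathbb R$ be $M$-smooth, meaning that their gradients are $M$-Lipschitz, with $M>0$. With $\sigma:=\sqrt{2\eta}$, P-LMC is the chain
$$X_t=\Pi_{\mathcal K}\big(\psi_{B_t}(X_{t-1})+\sigma Z_t\big),\qquad \psi_B(x):=x-\frac\eta{|B|}\sum_{i\in B}\nabla u_i(x).\tag{3}$$
The $Z_t$ are independent standard Gaussians. The nonempty batches $B_t$ are i.i.d. from an arbitrary law that we can sample, independently of the noise. We denote the stationary distribution of (3) by $\pi^\eta$. Our Langevin results concern this distribution and do not remove its discretization bias.

## III. Perfect Sampling from a Global Profile

Let $\mathcal M(\rho)$ be the class of kernels on $[0,1)$ that have Lebesgue transition densities and satisfy $\eta_\gamma(\mathsf K)\le\rho(\gamma)$ for all $\gamma\ge1$. Our main result determines the cost of this class.

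**Theorem 1.** *Let $\rho$ be a profile. If $T_\star(\rho)<\infty$, then*
$$\tfrac14\big(1+T_\star(\rho)\big)\le\mathsf{Cost}(\mathcal M(\rho))\le5184\big(1+T_\star(\rho)\big),$$
*and the upper bound holds on every standard Borel space. If $T_\star(\rho)=\infty$, then $\mathcal M(\rho)$ has no perfect sampler, even with infinite expected cost.*

We have not optimized the constants. The threshold has a simple form in terms of the Rényi divergence $D_\alpha$, with $D_1=\mathsf{KL}$.

**Corollary 1.** *For $\alpha\ge1$ and $0<b<\infty$, let $\mathcal R_{\alpha,b}$ be the class of kernels on $[0,1)$ with Lebesgue transition densities and*
$$\sup_{x,x'}D_\alpha\big(\mathsf K(x,\cdot)\|\mathsf K(x',\cdot)\big)\le b.$$
*If $\alpha>1$, then $\mathsf{Cost}(\mathcal R_{\alpha,b})<\infty$. For $1<\alpha\le2$, we have $\mathsf{Cost}(\mathcal R_{\alpha,1})=\Theta(1/(\alpha-1))$. The class $\mathcal R_{1,b}$ has no perfect sampler, however small $b$ is.*

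By Pinsker's inequality, a positive bound on the Dobrushin coefficient is also insufficient. The rest of this section explains the two bounds in Theorem 1. Complete proofs are in Appendix A.

### A. From pairwise contraction to regeneration

We work with couplings that report a conditional probability of meeting.

**Definition 2.** A *weighted coupling* of a kernel $\mathsf P$ is a procedure which, on input $(a,b)$, returns $(X,Y,W)\in\mathcal X^2\times[0,1]$ such that, for every bounded measurable $f$,
$$\mathbb Ef(X)=\mathsf Pf(a),\qquad\mathbb E\big[Wf(X)+(1-W)f(Y)\big]=\mathsf Pf(b).\tag{4}$$
It is *regular* if, for every input, $\mathbb EW\ge1/4$ and $\mathbb P(W\le w)\le4w$ for all $w>0$.

Replacing $Y$ by $X$ with probability $W$ gives an ordinary coupling. The reason to keep $W$ is that one procedure can then realize the contraction at every $\gamma$ simultaneously.

**Proposition 1.** *Suppose that $\mathsf K$ has a representation bounded by $\rho:[1,\infty)\to[0,1)$. For every $k\ge1$, the kernel $\mathsf K^k$ has a weighted coupling that uses at most $3k$ draws in expectation and satisfies*
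$$\mathbb E(1-2\gamma W)_+\le\rho(\gamma)^k\qquad\text{for all }\gamma\ge1.\tag{5}$$
*This coupling is regular if $k\ge T_\star(\rho)$.*

Now fix a regular weighted coupling of $\mathsf P$. Define a procedure $\mathrm{Meet}(a,a')$ that chooses between the following options with a fair coin.

- Call the coupling on $(a,a')$, draw $I\sim\mathrm{Ber}(W)$, and return $(X,I)$.
- Call the coupling on $(a',a)$ and draw $I\sim\mathrm{Ber}(W)$. Return $(X,1)$ if $I=1$, and $(Y,0)$ otherwise.

The returned state has law $\mathsf P(a,\cdot)$, and the part of this law on which $I=1$ is symmetric in $a$ and $a'$.

Given a current state $x$, a *trial* $\xi=(X,Y,W,U)$ consists of a call to the coupling on $(x_0,x)$ and an independent uniform variable $U$. We write $\xi'\prec\xi$ if $(W',U')$ precedes $(W,U)$ lexicographically. For an independent trial $\xi'$, set
$$g(\xi):=\mathbb P(\xi'\prec\xi\mid\xi).$$
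We cannot evaluate $g(\xi)$, but each fresh trial flips a coin with this bias. Regularity gives $g(\xi)\le4W$, so Lemma 1 applies in step 3 below.

> **Algorithm 1:** $\mathrm{Split}(x)$
>
> 1. Run a trial $\xi=(X,Y,W,U)$.
> 2. With probability $1-W$, draw $X^+\sim\mathsf P(Y,\cdot)$ and return $(X^+,0)$.
> 3. Otherwise, flip a coin of bias $g(\xi)/(8W)$. On tails, draw $X^+\sim\mathsf P(X,\cdot)$ and return $(X^+,0)$.
> 4. On heads, run fresh trials until one satisfies $\xi'\prec\xi$. Return $\mathrm{Meet}(X,X')$.

**Proposition 2.** *There is a measure $\nu$ of mass at least $1/64$, independent of $x$, such that the output $(X^+,I)$ of $\mathrm{Split}(x)$ satisfies*
$$X^+\sim\mathsf P^2(x,\cdot),\qquad\mathbb P(X^+\in\cdot\,,\ I=1)=\nu.$$
*The expected number of calls to the weighted coupling is at most $9/2$.*

*Proof sketch.* The weights and the ranking both depend on $x$. Steps 3 and 4 cancel the weight, leaving the factor $\frac18\mathbf 1\{\xi'\prec\xi\}$. Since meeting is symmetric in $X$ and $X'$, this indicator averages to $1/2$. What remains involves only two independent samples from $\mathsf P(x_0,\cdot)$. Step 3 costs order $1/W$, but it is reached with probability $W$. ∎

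Proposition 2 simulates a Doeblin splitting without evaluating $\nu$ or its mass. The read-once rule of [Wil00] then gives the upper bound.

**Theorem 2.** *Suppose that $\mathsf K$ has a representation bounded by a function $\rho:[1,\infty)\to[0,1)$ with $T_\star(\rho)<\infty$. Set $k=\max\{1,\lceil T_\star(\rho)\rceil\}$ and $\mathsf P=\mathsf K^k$. Iterate $\mathrm{Split}$ from $x_0$, and return the input of the second call that reports $I=1$. The result has exactly the stationary law of $\mathsf K$, and the expected number of draws is at most $1728\,k$.*

### B. The matching lower bound

Let $\mathsf K_0$ be the kernel whose transition laws are all uniform on $[0,1)$. Fix $\gamma\ge1$ and $\delta\in(0,1)$, and put $s=1-\delta$. For a finite union of intervals $A$ of total length $\delta$, define $\mathsf K_A$ by the density
$$\kappa_A(x,y)=\begin{cases}1,&x\in A,\\ s/\gamma,&x\notin A,\ y\in A,\\ (1-\delta s/\gamma)/s,&x\notin A,\ y\notin A.\end{cases}\tag{6}$$
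Queries inside $A$ cannot distinguish $\mathsf K_A$ from $\mathsf K_0$. Yet the stationary mass of $A$ under $\mathsf K_A$ is only $\delta/(\gamma+\delta)$. A perfect sampler must therefore rarely finish without leaving $A$.

**Proposition 3.** *Consider a perfect sampler for a class containing $\mathsf K_0$ and all the kernels (6) with the given $\gamma$ and $\delta$. Its number $\tau$ of queries on $\mathsf K_0$ satisfies*
$$\mathbb E\,\delta^\tau\le\frac1{\gamma+\delta},\qquad\text{and hence}\qquad\mathbb P(\tau\le t)\le\frac{\delta^{-t}}\gamma\quad\text{for all }t\ge0.\tag{7}$$

Taking $\delta=\rho(\gamma)$ gives the lower bound in Theorem 1.

**Remark 1.** The kernels (6) are reversible. The proof also allows a query at $x$ to reveal the whole function $\kappa(x,\cdot)$ and the value at $x$ of an unnormalized stationary density. None of this additional structure or information changes the order of the optimal cost.

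## IV. Perfect Sampling for Langevin Monte Carlo

### A. Global contraction on a compact domain

The direct minorization of the Gaussian step in (3) is poor in high dimension. If the means range over a ball of diameter $r\sigma$, the common part of the laws $\mathcal N(x,\sigma^2I_d)$ has mass $\mathbb E\exp(-r\|Z\|/2-r^2/8)$. For fixed $r$, this is exponentially small in $\sqrt d$. The pairwise profile $\theta_\gamma(r)$ does not depend on $d$, and the next lemma shows that its cost is already determined by $\gamma=1$.

**Lemma 2.** *For every $r>0$,*
$$T_\star\big(\gamma\mapsto\theta_\gamma(r)\big)\le\frac2{Q(r/2)}=\frac4{1-\theta_1(r)}.$$

For small step sizes, we apply Theorem 2 to a block of iterations. The block has no tractable transition density, but the shifts of [DA26b] have an explicit likelihood ratio on the space of batches and noise variables.

**Proposition 4.** *Let $\mathsf K$ be the kernel of (3), and suppose that every $\psi_B$ is $L$-Lipschitz, with $L>0$. For every $\ell\ge1$, the kernel $\mathsf K^\ell$ has a representation in which a draw costs $2\ell$ batch-gradient evaluations and*
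$$\mathsf E_\gamma(p_{a,b}\|q_{a,b})\le\theta_\gamma\Bigg(\frac{\|a-b\|}{\sigma\big(\sum_{j=1}^\ell L^{-2j}\big)^{1/2}}\Bigg),\qquad\gamma\ge1.$$

**Theorem 3.** *Let $\mathcal K$ be compact with diameter $D>0$. One can sample exactly from $\pi^\eta$ with the following expected numbers of batch-gradient evaluations.*

1. *If every $u_i$ is convex and $\eta\le2/M$, the cost is $O(1+D^2/\eta)$.*
2. *Without convexity, and for every $\eta>0$, the cost is $O\big(\ell_\Lambda\sqrt{1+\Lambda}\,e^{\Lambda/8}\big)$, where*
$$\Lambda:=MD^2\Big(1+\frac{\eta M}2\Big),\qquad\ell_\Lambda:=\Big\lceil\frac{\log(1+\Lambda)}{2\log(1+\eta M)}\Big\rceil.$$

Each gradient evaluation comes with one projection and $O(d)$ arithmetic operations. The first bound has the order of the worst-case total variation mixing time at accuracy $1/4$ [AT23]. The second has the order of the constant-accuracy bound in [DA26b, Corollary 1], which that paper shows to be tight up to a logarithm for fixed $\eta M$. In both cases, passing from constant error to zero error costs only a universal factor in expectation.

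### B. Local contraction on an unbounded domain

When $\mathcal K=\mathbb R^d$, the global coefficients of every power of $\mathsf K$ can equal one. As in the local analysis of [DA26a], we restrict attention to a core. Theorem 2 applies to the chain observed on a ball $\mathcal C$ and samples $\pi^\eta(\cdot\mid\mathcal C)$. We then restore the mass outside the ball by simulating excursions with inflated noise.

**Theorem 4.** *Let $\mathcal K=\mathbb R^d$. Suppose that every $u_i$ is $m$-strongly convex, that $\|\nabla u_i(0)\|\le G$, and that $\eta\le1/M$. One can sample exactly from $\pi^\eta$ with*
$$O\Big(\frac1{\eta m}\log\frac{2(d+\eta G^2)}{\eta m}\Big)$$
*batch-gradient evaluations in expectation.*

The proofs for this section are in Appendix B.

## V. Discussion and Future Work

The values of $\eta_\gamma$ at large $\gamma$ have an operational meaning. They measure how well a chain can hide a region that looks typical from inside but has very little stationary mass. A perfect sampler must spend enough queries to rule out such regions, and Theorem 1 shows that, up to constants, this is its only cost.

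Three questions remain. Our lower bound concerns all kernels with a given profile, so an algorithm that exploits gradient structure might improve on Theorem 3. Our bounds control expected cost, and it would be useful to know the best possible tail of the running time. Finally, Theorem 4 uses Gaussian noise to simulate rare excursions. We do not know a counterpart of Theorem 1 that describes the optimal cost from a local profile and a tail bound alone.

## Appendix A. Proofs Omitted from Section III

Every call to a procedure uses fresh randomness. If each call has conditional expected cost at most $c$ given the past, then the expected total cost is at most $c$ times the expected number of calls. We use this form of Wald's identity throughout.

### A. Proof of Proposition 1

*One step.* Draw $\omega\sim p$, and set $X=F(\omega)$ and $W=\frac12\min\{1,R(\omega)\}$. With $\zeta:=\frac12\min(p,q)$, we have
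$$\mathbb E[Wf(X)]=\int f\circ F\,d\zeta.$$
Independently, sample $\omega'$ from the normalization of $q-\zeta$, and set $Y=F(\omega')$. To do so, propose from $q$ and accept with probability $1-\frac12\min\{1,1/R\}\ge\frac12$. The expected total number of draws is at most three.

The mass of $q-\zeta$ is $\mathbb E(1-W)$. By independence, $\mathbb E[(1-W)f(Y)]=\int f\circ F\,d(q-\zeta)$, which proves (4). Moreover, for $\gamma\ge1$,
$$\mathbb E(1-2\gamma W)_+=\mathbb E_p(1-\gamma R)_+=\mathsf E_\gamma(p\|q)\le\rho(\gamma).$$

*Several steps.* Start from $(X_0,Y_0,W_0)=(a,b,0)$. Let $(X_t,Y_t,V_t)$ be the output of the one-step coupling on $(X_{t-1},Y_{t-1})$, and put
$$W_t=W_{t-1}+(1-W_{t-1})V_t.$$
Given the past, the expectation of $W_tf(X_t)+(1-W_t)f(Y_t)$ is
$$W_{t-1}\mathsf Kf(X_{t-1})+(1-W_{t-1})\mathsf Kf(Y_{t-1}).$$
Also, $(X_t)$ is a Markov chain with kernel $\mathsf K$. By induction, $(X_k,Y_k,W_k)$ is a weighted coupling of $\mathsf K^k$.

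For $c\ge1$ and $u,v\in[0,1]$,
$$\big(1-c(u+v-uv)\big)_+\le(1-cu)_+(1-cv)_+.$$
Indeed, if the left side is positive, both factors on the right are positive because $u+v-uv\ge\max\{u,v\}$. The right side then exceeds the left by $(c^2-c)uv\ge0$. Applying this with $c=2\gamma$, $u=W_{t-1}$ and $v=V_t$, and conditioning successively, proves (5).

*Regularity.* If $k\ge T_\star(\rho)$, then $\rho(\gamma)^k\le1/(2\gamma)$ for all $\gamma\ge1$. Taking $\gamma=1$ gives $1-2\mathbb EW\le1/2$, so $\mathbb EW\ge1/4$. For $0<w\le1/4$, taking $\gamma=1/(4w)$ gives
$$\tfrac12\mathbb P(W\le w)\le\mathbb E\Big(1-\frac W{2w}\Big)_+\le2w.$$
For $w>1/4$, the required bound is trivial. ∎

### B. Proof of Proposition 2

By (4), both branches of $\mathrm{Meet}(a,a')$ return a state with law $\mathsf P(a,\cdot)$. The probability that this state lies in $S$ and $I=1$ is
$$J(a,a';S)=\tfrac12\mathbb E_{a,a'}[W\mathbf 1_S(X)]+\tfrac12\mathbb E_{a',a}[W\mathbf 1_S(X)],$$
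where the subscripts give the input of the coupling. Thus $J$ is symmetric in $(a,a')$, and $J(a,a';\mathcal X)\ge1/4$.

*Implementation and cost.* Regularity implies that $W>0$ almost surely and that $g(\xi)\le4W$. Put $C=1/(8W)$, so that $Cg(\xi)\le1/2$. If $C>1$, Lemma 1 implements step 3 with at most $19C$ trials in expectation. If $C\le1$, one trial and an independent $\mathrm{Ber}(C)$ variable suffice, and $1\le19C$ because $W\le1$.

Given $\xi$, step 3 is reached with probability $W$, so it contributes at most $19/8$ expected trials. Step 4 is reached with probability $g(\xi)/8$. When $g(\xi)>0$, it needs $1/g(\xi)$ trials on average, so it contributes at most $1/8$. Step 1 uses one call. The final transition, whether a draw from $\mathsf P$ or a call to Meet, uses one more. The total is at most $9/2$.

*Law of the output.* Given $\xi$, the output state has law $\mathsf P(Y,\cdot)$ with probability $1-W$ and law $\mathsf P(X,\cdot)$ with probability $W$. Hence, by (4),
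$$\mathbb Ef(X^+)=\mathbb E\big[W\,\mathsf Pf(X)+(1-W)\,\mathsf Pf(Y)\big]=\mathsf P^2f(x).$$

*The regeneration measure.* Given $\xi$, step 4 is reached with probability $g(\xi)/8$. It selects a trial conditioned on an event of probability $g(\xi)$. Therefore, for two independent unconditioned trials $\xi$ and $\xi'$,
$$\mathbb P(X^+\in S,\ I=1)=\tfrac18\mathbb E\big[\mathbf 1\{\xi'\prec\xi\}J(X,X';S)\big].$$
The trials are exchangeable, $J$ is symmetric, and almost surely exactly one of $\xi'\prec\xi$ and $\xi\prec\xi'$ holds. The right side thus equals
$$\nu(S):=\frac1{16}\iint J(a,a';S)\,\mathsf P(x_0,da)\,\mathsf P(x_0,da').$$
This measure does not depend on $x$, and $\nu(\mathcal X)\ge1/64$. ∎

### C. Proof of Theorem 2

Data processing and (2) give $\eta_1(\mathsf K)\le\rho(1)<1$, so $\mathsf K$ has a unique stationary law $\pi$. Propositions 1 and 2 apply to $\mathsf P=\mathsf K^k$. Let $\epsilon=\nu(\mathcal X)$ and $\mathsf H(x,\cdot)=\mathsf P^2(x,\cdot)-\nu$. Every row of $\mathsf H$ is a nonnegative measure of mass $1-\epsilon$. Iterating the identity $\pi=\nu+\pi\mathsf H$ gives
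$$\pi=\sum_{j\ge0}\nu\mathsf H^j.$$

Each call to Split reports $I=1$ with conditional probability $\epsilon$. The first such call returns a state with law $\nu/\epsilon$. The probability that exactly $j$ calls with $I=0$ follow, that the resulting state lies in $S$, and that the next call reports $I=1$ is $(\nu/\epsilon)\mathsf H^j(S)\,\epsilon$. Summing over $j$ shows that the output has law $\pi$.

The expected number of calls to Split is $2/\epsilon\le128$. The expected number of draws is therefore at most $128\cdot\frac92\cdot3k=1728k$. ∎

### D. Proof of Proposition 3

We allow a query at $x$ to reveal all of $\kappa(x,\cdot)$. The algorithm can then simulate transitions with its own randomness.

The function equal to $1$ on $A$ and $\gamma/s$ off $A$ satisfies detailed balance for (6). Hence the stationary law $\pi_A$ has $\pi_A(A)=\delta/(\gamma+\delta)$. On $A$, this unnormalized density agrees with the stationary density of $\mathsf K_0$, so the argument below also covers Remark 1.

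Run the sampler on $\mathsf K_0$. Let $\mathcal S$ consist of its output and the states at which it makes queries, so that $|\mathcal S|\le\tau+1<\infty$ almost surely. On the event $\mathcal S\subseteq A$, a run on $\mathsf K_A$ with the same randomness receives the same answers and returns the same point. Exactness for $\mathsf K_A$ gives
$$\mathbb P(\mathcal S\subseteq A)\le\pi_A(A)=\frac\delta{\gamma+\delta}.\tag{8}$$

Now divide $[0,1)$ into $N$ equal cells and regard each cell as a circle. Form $A_N$ by choosing in each cell a uniformly rotated arc of relative length $\delta$, independently across cells and independently of the run. Given $\mathcal S$, its points lie in different cells for all large $N$. For these $N$,
$$\mathbb P(\mathcal S\subseteq A_N\mid\mathcal S)=\delta^{|\mathcal S|}\ge\delta^{\tau+1}.$$
Average (8) over $A_N$ and apply dominated convergence. This gives the first inequality in (7), and Markov's inequality gives the second. ∎

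### E. Proof of Theorem 1

The upper bound follows from Theorem 2, since a draw costs three queries and $k\le1+T_\star(\rho)$.

For the lower bound, fix $\gamma$ with $\delta:=\rho(\gamma)>0$. We first check that $\mathsf K_A\in\mathcal M(\rho)$. This kernel has two distinct rows, the uniform law $\mu_0$ and a law $\mu_1$ satisfying
$$\frac{d\mu_1}{d\mu_0}=\frac s\gamma\ \text{ on }A,\qquad1\le\frac{d\mu_1}{d\mu_0}\le\frac1s\ \text{ off }A.\tag{9}$$
Their total variation distance is at most $\delta$. For $\gamma'\le\gamma$, this gives $\eta_{\gamma'}(\mathsf K_A)\le\delta\le\rho(\gamma')$. Each row also dominates $s/\gamma$ times the other. For $\gamma'\ge\gamma$, it follows that
$$\eta_{\gamma'}(\mathsf K_A)\le\Big(1-\frac{s\gamma'}\gamma\Big)_+\le\rho(\gamma'),$$
where the last step uses $(1-\rho(\gamma'))/\gamma'\le s/\gamma$.

Proposition 3 therefore applies to every perfect sampler for $\mathcal M(\rho)$. By Jensen's inequality,
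$$\mathbb E\tau\ge\frac{\log(\gamma+\delta)}{\log(1/\delta)}.$$
If $\delta\ge1/2$, then $(\gamma+\delta)^2\ge2\gamma$, so the ratio in (1) is at most $2\mathbb E\tau$. If $\delta<1/2$, that ratio is at most $1+\mathbb E\tau$. Thus $T_\star(\rho)\le1+2\mathbb E\tau$.

We also have $\tau\ge1$ almost surely. Indeed, the part of the output law produced without any query does not depend on the kernel. Every constant kernel with a density belongs to $\mathcal M(\rho)$, so this part is dominated by both the uniform law on $[0,1/2)$ and the uniform law on $[1/2,1)$. It must vanish. We conclude that $1+T_\star(\rho)\le4\mathbb E\tau$.

Finally, suppose that $T_\star(\rho)=\infty$. Since $\rho\le\rho(1)<1$, there are $\gamma_j\to\infty$ with $\log(1/\rho(\gamma_j))=o(\log\gamma_j)$. For every fixed $t$, (7) gives
$$\mathbb P(\tau\le t)\le\rho(\gamma_j)^{-t}/\gamma_j\longrightarrow0.$$
This contradicts almost sure termination. ∎

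### F. Proof of Corollary 1

Let $\alpha>1$ and $D_\alpha(\mu\|\mu')\le b$. Then $\mathsf{KL}(\mu\|\mu')\le b$, so the Bretagnolle–Huber inequality gives $\mathsf{TV}(\mu,\mu')\le1-\frac12e^{-b}$. Markov's inequality gives
$$\mathsf E_\gamma(\mu\|\mu')\le\mu\Big(\frac{d\mu}{d\mu'}>\gamma\Big)\le(e^b/\gamma)^{\alpha-1}.$$
Theorem 2 applies with $\rho$ equal to the minimum of these two bounds. For $b=1$, the ratio in (1) is at most $14$ when $\gamma\le e^2$, and at most $3/(\alpha-1)$ otherwise. This proves the upper bounds.

For the lower bounds, we use (6) with $\delta\downarrow0$. By (9), $D_\alpha(\mu_1\|\mu_0)\le\log(1/s)\to0$ for every $\alpha\ge1$.

For $\alpha>1$, choose $\gamma=s\big((\alpha-1)/\delta\big)^{1/(\alpha-1)}$, which is at least one for small $\delta$. Then
$$e^{(\alpha-1)D_\alpha(\mu_0\|\mu_1)}\le1+\delta(\gamma/s)^{\alpha-1}=\alpha\le e^{\alpha-1}.$$
Hence $\mathsf K_A\in\mathcal R_{\alpha,1}$ for small $\delta$. Since $\delta^{-t}/\gamma\to0$ for every $t<1/(\alpha-1)$, (7) forces $\tau\ge1/(\alpha-1)$ almost surely.

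For $\alpha=1$, choose $\gamma=e^{1/\sqrt\delta}$. Then $\mathsf{KL}(\mu_0\|\mu_1)\le\delta\log(\gamma/s)\to0$, so $\mathsf K_A\in\mathcal R_{1,b}$ for small $\delta$. Now $\delta^{-t}/\gamma\to0$ for every $t$, which contradicts termination. ∎

## Appendix B. Proofs Omitted from Section IV

### A. Proof of Lemma 2

Let $h(t)=-\log Q(t/r-r/2)$. This function is convex because $Q$ is log-concave. Using $Q(v)\le\varphi(v)/v$ for $v>0$, we obtain
$$h(0)=-\log\big(1-Q(r/2)\big)\ge Q(r/2),\qquad h'(0)\ge\frac{\varphi(r/2)}r\ge\frac{Q(r/2)}2.$$
Dropping the negative term in $\theta_\gamma(r)$ now gives
$$\log\frac1{\theta_\gamma(r)}\ge h(\log\gamma)\ge\frac{Q(r/2)}2(2+\log\gamma)\ge\frac{Q(r/2)}2\log(2\gamma).$$
The equality in the statement follows from $1-\theta_1(r)=2Q(r/2)$. ∎

### B. Proof of Proposition 4

The shift schedule and the divergence bound follow [DA26b, Section 3]. We give the argument to exhibit the two samplers and their likelihood ratio.

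Put $S_j=\sum_{i=j+1}^\ell L^{-2i}$ and $c_j=L^{-2j}/S_{j-1}$, so that $1-c_j=S_j/S_{j-1}$ and $S_\ell=0$. For $\omega=(B_1,\dots,B_\ell,z_1,\dots,z_\ell)$, set $(a_0,b_0)=(a,b)$ and
$$\begin{aligned}h_j&=\frac{c_j}\sigma\big(\psi_{B_j}(a_{j-1})-\psi_{B_j}(b_{j-1})\big),\\ a_j&=\Pi_{\mathcal K}\big(\psi_{B_j}(a_{j-1})+\sigma z_j\big),\\ b_j&=\Pi_{\mathcal K}\big(\psi_{B_j}(b_{j-1})+\sigma(z_j+h_j)\big).\end{aligned}$$
Since projection is non-expansive, $\|a_j-b_j\|\le(1-c_j)L\|a_{j-1}-b_{j-1}\|$. Therefore
$$\|a_j-b_j\|\le\|a-b\|\frac{L^jS_j}{S_0},\qquad\|h_j\|\le r_j:=\frac{\|a-b\|L^{-j}}{\sigma S_0}.$$
In particular $a_\ell=b_\ell$, and we define $F(\omega)$ to be this common point.

Under both $p$ and $q$, the batches have their prescribed law. Under $p$, the $z_j$ are independent standard Gaussians. Under $q$, we draw $z_j\sim\mathcal N(-h_j,I_d)$ given the batches and the earlier noise. Then $(a_j)$ is P-LMC from $a$ under $p$, and $(b_j)$ is P-LMC from $b$ under $q$. Either law can be sampled with $2\ell$ gradient evaluations, which also give
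$$R=\prod_{j=1}^\ell\exp\Big(-\langle h_j,z_j\rangle-\tfrac12\|h_j\|^2\Big).$$

Let $E_t=e^{tZ-t^2/2}$ with $Z\sim\mathcal N(0,1)$. Under $p$, given the batches and earlier noise, the $j$th factor of $R$ has the law of $E_{\|h_j\|}$. For $t\le t'$, the variable $E_{t'}$ has the law of $E_t$ times an independent variable of mean one. By Jensen's inequality, $\mathbb E\phi(E_t)\le\mathbb E\phi(E_{t'})$ for convex $\phi$.

Replace the factors of $R$ by independent copies of $E_{r_j}$, from the last to the first. At each stage the later factors are already independent of the past, and $(1-\gamma R)_+$ is convex in the factor being replaced. With $r^2=\sum_jr_j^2=\|a-b\|^2/(\sigma^2S_0)$, we obtain
$$\mathsf E_\gamma(p\|q)=\mathbb E_p(1-\gamma R)_+\le\mathbb E(1-\gamma E_r)_+=\theta_\gamma(r).$$
The same comparison shows that $\theta_\gamma(r)$ is nondecreasing in $r$. ∎

### C. Proof of Theorem 3

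In the convex case, the maps $\psi_B$ are non-expansive. Take $L=1$ and $\ell=\lceil D^2/(2\eta)\rceil$ in Proposition 4. The resulting representation of $\mathsf K^\ell$ is bounded by $\theta_\gamma(r)$ with $r=1$.

In general, take $L=1+\eta M$ and $\ell=\ell_\Lambda$. Then $L^{-2\ell}\le1/(1+\Lambda)$, and
$$\frac{D^2}{\sigma^2\sum_{j=1}^\ell L^{-2j}}=\frac\Lambda{1-L^{-2\ell}}\le1+\Lambda.$$
The representation is therefore bounded by $\theta_\gamma(r)$ with $r=\sqrt{1+\Lambda}$.

In both cases $\mathsf K^\ell$ has a unique stationary law. Its image under $\mathsf K$ is again stationary for $\mathsf K^\ell$, so this law is $\pi^\eta$. Theorem 2 and Lemma 2 give an expected cost of $O(\ell/Q(r/2))$. Finally, $1/Q(r/2)=O(re^{r^2/8})$ for $r\ge1$. ∎

### D. Proof of Theorem 4

Put $\lambda=\eta m\in(0,1]$. Each $\psi_B$ is $(1-\lambda)$-Lipschitz, so
$$\|X_t\|\le(1-\lambda)\|X_{t-1}\|+\eta G+\sigma\|Z_t\|.\tag{10}$$
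Define
$$D_0=\frac{4(\eta G+\sigma\sqrt d)}\lambda,\qquad\mathcal C=\{x:\|x\|\le D_0\},\qquad\ell=\Big\lceil\frac1\lambda\log\frac{2D_0}\sigma\Big\rceil.$$
It suffices to sample $\pi^\eta$ at expected cost $O(\ell)$. Synchronous coupling shows that $\mathsf K$ is a strict contraction in the Wasserstein distance $W_1$, and that $\pi^\eta$ exists, is unique and has a finite first moment. By (10), this moment is at most $D_0/4$. Hence $\pi^\eta(\mathcal C)\ge3/4$.

*Return times.* Since $e^{-\lambda\ell}\le\sigma/(2D_0)\le1/8$, inequality (10) gives
$$\mathbb E_x\|X_\ell\|\le\|x\|/8+D_0/4.$$
Outside $\mathcal C$, a block of $\ell$ steps therefore reduces the expected norm by at least $D_0/2$. By optional stopping, the chain $\mathsf K^\ell$ started at $x$ reaches $\mathcal C$ in at most $2\|x\|/D_0$ blocks on average. From a point of $\mathcal C$, its expected return time is at most $1+2(1/8+1/4)\le2$ blocks.

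We next recall Kac's formula. For $\mathsf P\in\{\mathsf K,\mathsf K^\ell\}$, let $\mathsf P_{\rm out}(x,S)=\mathsf P(x,S\setminus\mathcal C)$. Stationarity gives $\pi^\eta=\pi^\eta|_{\mathcal C}+\pi^\eta\mathsf P_{\rm out}$. The chain reaches $\mathcal C$ almost surely, so iterating this identity yields
$$\pi^\eta=\sum_{k\ge0}\big(\pi^\eta|_{\mathcal C}\big)\mathsf P_{\rm out}^k.\tag{11}$$

*Sampling the core.* Let $\widehat{\mathsf P}$ be the kernel on $\mathcal C$ obtained by running $\mathsf K^\ell$ until its first return to $\mathcal C$. Take $\mathsf P=\mathsf K^\ell$ in (11), apply $\mathsf P$ once more, and restrict to $\mathcal C$. This shows that $\pi_{\mathcal C}:=\pi^\eta(\cdot\mid\mathcal C)$ is stationary for $\widehat{\mathsf P}$.

Apply Proposition 4 with $L=e^{-\lambda}$. For $a,b\in\mathcal C$, the argument of $\theta_\gamma$ is at most $2D_0e^{-\lambda\ell}/\sigma\le1$. Append to $\omega$ independent batches and noise, with the same law under $p$ and $q$. If $F(\omega)\notin\mathcal C$, use them to continue the chain until a block ends in $\mathcal C$.

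The likelihood ratio is unchanged. We thus obtain a representation of $\widehat{\mathsf P}$ bounded by $\theta_\gamma(1)$, in which a draw from either law has expected cost at most $3\ell$. Theorem 2 and Lemma 2 sample $\pi_{\mathcal C}$ exactly at expected cost $O(\ell)$.

*Restoring the tail.* Repeat the following attempt until it is accepted. Draw $X_0\sim\pi_{\mathcal C}$ and an independent integer $k\ge0$ with probability $2^{-k-1}$. Run $k$ steps of (3) with $Z_t\sim\mathcal N(0,2I_d)$. Accept $X_k$ with probability
$$A_k=2^k\cdot2^{kd/2}\exp\Big(-\frac14\sum_{t=1}^k\|Z_t\|^2\Big)\,\mathbf 1\{X_1,\dots,X_k\notin\mathcal C\}.$$

We check that $A_k\le1$. This is clear for $k=0$. Otherwise, suppose that the indicator equals one, and put $v_t=\max\{\|X_t\|,D_0\}$. By (10), for $1\le t\le k$,
$$v_t\le v_{t-1}-\lambda D_0+\eta G+\sigma\|Z_t\|\le v_{t-1}-4\sigma\sqrt d+\sigma\|Z_t\|.$$
Since $v_k\ge v_0$, summation gives $\sum_t\|Z_t\|\ge4k\sqrt d$. By the Cauchy–Schwarz inequality, $\sum_t\|Z_t\|^2\ge16kd$. Therefore $A_k\le2^{k+kd/2}e^{-4kd}\le1$.

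The factor $2^{kd/2}\exp(-\frac14\sum_t\|Z_t\|^2)$ is the likelihood ratio of standard Gaussian noise to the inflated noise. By (11) with $\mathsf P=\mathsf K$, an attempt is accepted with output in $S$ with probability
$$\sum_{k\ge0}2^{-k-1}2^k\,\pi_{\mathcal C}\mathsf K_{\rm out}^k(S)=\frac{\pi^\eta(S)}{2\pi^\eta(\mathcal C)}.$$
The accepted point thus has law $\pi^\eta$, and the expected number of attempts is at most two. Since $\mathbb Ek=1$, each attempt has expected cost $O(\ell)$. ∎
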